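# INDEX DIMENSION OF GLOBAL OPTIMALITY CONDITIONS FOR DC PROGRAMS WITH SEMI-DEFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Global optimality in a DC program with convex constraints is characterized by a family of multiplier conditions. The known family is finite when the subtracted function is polyhedral and is a continuum in general. We determine how many parameters such a family needs. We admit every criterion made of semi-definite feasibility tests, of any size and with auxiliary variables, that are affine in the cost vector and depend on the index semialgebraically or, more generally, o-minimally. For a real-valued convex semialgebraic subtracted function $\theta$, the least dimension of the index set, in the worst case over semi-definite constraints, equals the maximal rank of the Hessian of $\theta$. The proof rests on a lower bound for semi-infinite representations of convex sets. It shows that the nonnegative polynomials of degree at most $2d$ in $n\ge2$ variables need exactly $n-1$ indices if $2d\ge6$ and exactly $n-2$ if $2d=4$. We also prove that, with semialgebraic data, the copositive cone of order $n\ge5$ needs between $\frac12\lfloor n/5\rfloor$ and $n-4$ indices. The theorems of Scheiderer and of Bodirsky, Kummer and Thom exclude index sets of dimension zero for these cones.

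**Keywords** Differences of convex functions · Global optimality conditions · Semi-infinite programming · Farkas-Minkowski systems · Spectrahedral shadows · Nonnegative polynomials · Copositive matrices

**Mathematics Subject Classification (2020)** 90C26 · 90C22 · 90C34 · 14P10

## 1 Introduction

We study *DC programs with semi-definite constraints* of the form

$$\begin{cases}\text{minimize }\ \langle c,x\rangle-\theta(Ax+b)\ \text{ subject to}\\ F(x):=F_0+x_1F_1+\dots+x_mF_m\succeq0,\end{cases}\tag{1.1}$$

where the $F_i$ are real symmetric matrices, $x\mapsto Ax+b$ is an affine map from $\mathbb R^m$ to $\mathbb R^N$, and $\theta\colon\mathbb R^N\to\mathbb R$ is *convex* and *semialgebraic*. The feasible set $\Xi$ is assumed nonempty. These assumptions are in force throughout. A convex "plus" function and a geometric constraint that have semi-definite representations can be moved into the matrix inequality by adding variables.

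Starting from the criterion of Hiriart-Urruty [18], Dinh, Mordukhovich and Nghia [11] characterized global minimizers of DC programs with infinitely many convex constraints under a closedness condition. For semi-definite constraints, [11, Theorem 8.1] asks for a matrix multiplier for every $\varepsilon\ge0$ and every $\varepsilon$-subgradient of the "minus" function. This is a continuum of feasibility tests. If that function is polyhedral, finitely many tests suffice [11, Theorem 7.1]. Later work has extended such conditions in several directions; see, e.g., [8, 12, 19].

These results do not tell whether the continuum is needed, and sometimes it is not. The S-lemma decides global optimality of a quadratic function on a ball by one semi-definite test, however many concave directions the function has. Similarly, one Gram matrix replaces the continuum of inequalities saying that a univariate polynomial is nonnegative. We therefore ask: *how many parameters does an exact optimality criterion need, if semi-definite tests of any size are allowed?*

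For $\bar x\in\Xi$ put

$$\operatorname{Opt}(\bar x):=\{c\in\mathbb R^m\mid \bar x\text{ is a global minimizer in (1.1)}\}.$$

By a *criterion* we mean a description of this convex set by a condition

$$\text{there is }u\text{ such that for every }t\in T\text{ there is }z\text{ with }F_t(c,u,z)\succeq0.\tag{1.2}$$

Here $F_t$ is an affine matrix function whose coefficients depend on $t$ semialgebraically or, more generally, definably in an o-minimal structure. The criterion may be tailored to $\theta$, $A$, $b$, $F$ and $\bar x$. The least possible dimension of $T$ in a description (1.2) of a convex set $C$ is its *index dimension* $\operatorname{ind}C$. Let $\operatorname{rank}\theta$ be the maximal rank of $\nabla^2\theta$ on the open set where $\theta$ is analytic. Our main results are the following.

**(A)** One always has $\operatorname{ind}\operatorname{Opt}(\bar x)\le\operatorname{rank}\theta$. For every $\theta$, equality holds for suitable $A$, $b$, $\bar x$ and a compact, strictly feasible constraint system (Theorems 5.1 and 5.3). In particular, finite criteria exist for all programs (1.1) with a given $\theta$ if and only if $\theta$ is polyhedral.

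**(B)** Let $P_{n,2d}$ be the cone of nonnegative polynomials of degree at most $2d$ in $n\ge2$ variables. Then $\operatorname{ind}P_{n,2d}=n-1$ for $2d\ge6$, and $\operatorname{ind}P_{n,4}=n-2$ (Theorem 4.3). So semi-definite lifting removes exactly one index from the defining system, or two for quartics.

**(C)** For semialgebraic representations, the cone of copositive matrices of order $n\ge5$ satisfies $\frac12\lfloor n/5\rfloor\le\operatorname{ind}\mathrm{COP}_n\le n-4$ (Theorem 6.4). This cone describes local optimality of the origin for quadratic forms on the orthant.

These statements concern exact descriptions, not approximations or running times. In (C) we obtain the order of growth but not the exact value.

The sets of index dimension zero are the *spectrahedral shadows*. Scheiderer [22] disproved the Helton-Nie conjecture by showing, among other things, that $P_{n,2d}$ is a shadow only when all its elements are sums of squares. Fawzi [14] obtained the analogous result for separable states. Bodirsky, Kummer and Thom [4] proved that $\mathrm{COP}_n$ is not a shadow for $n\ge5$; see [20] for an extension to symmetric cones. The results of [4] also allow universal quantifiers, but only over variables of matrix inequalities with constant coefficients. The bounds of Averkov [1] and Saunderson [21] restrict the blocks in a finite representation. In (1.2), by contrast, the index enters the coefficients and the size is unrestricted. To our knowledge, no lower bound beyond $\operatorname{ind}C\ge1$ was known, and (B) shows that every value occurs.

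Three ideas are borrowed: the factorization of slack functions [15], the rescaling of a polynomial that is not a sum of squares near a generic point [22], and the use of Hahn series [4]. Two further difficulties arise for infinite systems. Multipliers need not exist, since the Farkas-Minkowski qualification may fail. When they do exist, they are sums of squares only along certain foliations, and the number of these foliations is not bounded in advance.

Section 2 contains definitions and preliminaries. In Section 3 we restore the Farkas-Minkowski qualification without raising the dimension of the index set. Section 4 gives the general lower bound and proves (B). Section 5 is devoted to the programs (1.1) and proves (A). Section 6 treats quadratic programs on the orthant and proves (C).

We write $S_s$ for the symmetric matrices of order $s$ with the trace inner product, $\mathbb B$ for the closed Euclidean unit ball, and $D^\circ:=\{a\mid\langle a,w\rangle\le1\text{ for all }w\in D\}$ for the polar of $D$.

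## 2 Basic Definitions and Preliminaries

Fix an o-minimal structure on the real field, for instance that of the semialgebraic sets. *Definable* means definable in this structure with real parameters. We use the following standard facts [3, 13].

- Definable families of nonempty sets have definable selections (*definable choice*).
- Dimension does not increase under definable maps or under closure, and definable sets of dimension zero are finite.
- For each $p$, a definable map on an open set is $C^p$ on a dense open definable subset. A semialgebraic map is analytic on such a subset.
- The image of a definable $C^1$ map on an open set has dimension equal to the maximal rank of the derivative.

**Definition 2.1 (index dimension).** *A* SEMI-INFINITE SEMI-DEFINITE REPRESENTATION *of a subset $C$ of a Euclidean space is an equality*

$$C=\{c\mid\exists u\ \forall t\in T\ \exists z:\ F_t(c,u,z)\succeq0\},\tag{2.1}$$

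*where $T$ is a nonempty definable set, $u$ and $z$ range over Euclidean spaces, and $F_t$ is an affine map into a fixed space $S_s$ with coefficients definable in $t$. The* INDEX DIMENSION *$\operatorname{ind}C$ is the least value of $\dim T$ in such a representation.*

Every closed convex definable set has a representation, given by its supporting inequalities. Some tameness assumption is necessary, since every closed convex set is cut out by countably many linear inequalities. Linear equations are allowed in (2.1), as pairs of inequalities. We have $\operatorname{ind}C=0$ exactly when $C$ is a spectrahedral shadow, i.e., an affine image of the solution set of a linear matrix inequality. Such a solution set is called a *spectrahedron*.

**Proposition 2.2 (operations preserving the index dimension bound).** *The index dimension does not increase under affine images, affine preimages, or intersection with a polyhedron. If $C$ is nonempty and bounded, it does not increase on passing to $\operatorname{cone}C$ or to $\operatorname{conv}(C\cup\{0\})$.*

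**Proof.** The first three operations only add variables to $u$ and diagonal blocks to $F_t$. For the last two, add to $u$ a variable $\lambda\ge0$, respectively $\lambda\in[0,1]$, and multiply the constant term of $F_t$ by $\lambda$. A value $\lambda>0$ describes $\lambda C$. A point $c$ obtained with $\lambda=0$ satisfies $C+c\subset C$, and so $c=0$. △

For a linear map $G$ with values in $S_s$, put $\Sigma(G):=\{y\mid I+G(y)\succeq0\}$. Every nonempty spectrahedron has this *monic form* within its affine hull, with the origin at any chosen relative interior point and with no increase of size. Indeed, the kernel of the matrix at that point lies in the kernels of all matrices on the affine hull. One compresses to the complement of this kernel and applies a congruence. By semi-definite duality under the Slater condition, an affine function $f$ is nonnegative on $\Sigma(G)$ if and only if

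$$f(y)=\langle Z,I+G(y)\rangle+\rho\quad\text{for all }y,\ \text{ with some }Z\succeq0,\ \rho\ge0.\tag{2.2}$$

**Lemma 2.3 (normal form of polars).** *For every $s_0$ there are integers $k,s$ with the following property. If $L$ is a projection of a spectrahedron of size $s_0$ and $0\in\operatorname{int}L$, then $L^\circ=\Lambda(\Sigma(G))$, where $\Lambda$ is affine, $G\colon\mathbb R^k\to S_s$ is linear, and*

$$\mathbb B\subset\Sigma(G)\subset k\mathbb B.\tag{2.3}$$

*Moreover, every nonempty compact spectrahedral shadow is an affine image of some set $\Sigma(G)$ satisfying* (2.3) *for some $k$.*

**Proof.** Some relative interior point of the spectrahedron projects to $0$. Taking it as the origin, we get $L=\pi(\Sigma(G'))$ with $\pi$ linear and onto and $G'$ of size at most $s_0$. By (2.2), $a\in L^\circ$ if and only if there is $Z\succeq0$ with $\operatorname{Tr}Z\le1$ and $\langle a,\pi v\rangle=-\langle Z,G'(v)\rangle$ for all $v$. Thus $L^\circ$ is a linear image of the compact spectrahedron

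$$\{Z\succeq0\mid\operatorname{Tr}Z\le1,\ \langle Z,G'(v)\rangle=0\text{ for all }v\in\ker\pi\}.$$

Multiply this set by a cube to make its dimension exactly $k:=s_0(s_0+1)/2$. By John's theorem, the product lies between $\mathbb B$ and $k\mathbb B$ in suitable affine coordinates. Pass to monic form and pad with an identity block up to size $s:=s_0+1+2k$.

For the last assertion, move the origin into the relative interior of the set and apply the first assertion twice within its span. △

A *signomial* is a finite sum $g(z)=\sum c_\alpha z^\alpha$ with $\alpha\in\mathbb Q^n$, viewed as a function on the open positive orthant. For a finite set $\mathcal A\subset\mathbb Q^n$ we have

$$|g(z)|\le\text{const}\cdot\sum_{\alpha\in\mathcal A}z^\alpha\ \text{ for all }z>0\quad\Longrightarrow\quad\text{all exponents of }g\text{ lie in }\operatorname{conv}\mathcal A.\tag{2.4}$$

Otherwise some linear function $\omega$ has a unique maximizer among the exponents of $g$, with a value larger than its maximum on $\mathcal A$. The substitution $z=e^{t\omega}$ with $t\to\infty$ then violates the bound.

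We use the nonnegative polynomials of Motzkin and of Choi and Lam [7],

$$M_2:=1+\xi_1^4\xi_2^2+\xi_1^2\xi_2^4-3\xi_1^2\xi_2^2,\qquad M_3:=1+\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2-4\xi_1\xi_2\xi_3,$$

through the following known property.

**Lemma 2.4 (polynomials dominating no square).** *If $\nu\in\{2,3\}$ and a polynomial $g$ satisfies $g^2\le M_\nu$ on $\mathbb R^\nu$, then $g=0$.*

**Proof.** By (2.4), $g$ is a combination of $1,\xi_1\xi_2,\xi_1^2\xi_2,\xi_1\xi_2^2$ if $\nu=2$, and of $1,\xi_1\xi_2,\xi_2\xi_3,\xi_3\xi_1$ if $\nu=3$. Now $M_2$ vanishes on $\{\pm1\}^2$, and $M_3$ vanishes on $\{\xi\in\{\pm1\}^3\mid\xi_1\xi_2\xi_3=1\}$. In each case the four monomials restrict to the four characters of this group of zeros, and so are linearly independent on it. △

## 3 Farkas-Minkowski Completion of Semi-Infinite Systems

A convex system $\{\vartheta_\tau(w)\le0,\ \tau\in\widehat T\}$ satisfies the *Farkas-Minkowski* (FM) *qualification condition* if the convex cone

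$$K:=\operatorname{cone}\Big\{\bigcup_{\tau\in\widehat T}\operatorname{epi}\vartheta_\tau^*\Big\}+\{0\}\times\mathbb R_+$$

is closed; see [11, Section 3]. In a lower bound we cannot assume this property of the given representation. The next theorem supplies it. John's theorem serves here to normalize semi-definite data, as it does for factorizations in [5].

**Theorem 3.1 (FM completion without additional indices).** *Let $D=\bigcap_{t\in T}L_t\subset\mathbb R^l$, where $L_t=\{w\mid\exists z:F_t(w,z)\succeq0\}$ with $T$ and $F_t$ as in Definition* 2.1. *Suppose that $0\in\operatorname{int}D$. Then there is a compact definable set $\widehat T$ with $\dim\widehat T\le\dim T$, consisting of pairs $\tau=(G_\tau,\Lambda_\tau)$ as in Lemma* 2.3, *such that*

$$D^\circ=\operatorname{conv}\bigcup_{\tau\in\widehat T}\Lambda_\tau(\Sigma(G_\tau)).\tag{3.1}$$

*Consequently $\operatorname{cl}D$ is the solution set of the FM system*

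$$\vartheta_\tau(w):=\max\{\langle\Lambda_\tau(y),w\rangle\mid y\in\Sigma(G_\tau)\}-1\le0,\qquad\tau\in\widehat T.$$

**Proof.** If $w\in\operatorname{cl}L_t$, then $\lambda w\in L_t$ for $0\le\lambda<1$, because $0\in\operatorname{int}L_t$. Hence $\bigcap_t\operatorname{cl}L_t=\operatorname{cl}D$. The bipolar theorem then shows that the compact set $D^\circ$ is the closed convex hull of $\bigcup_tL_t^\circ$.

Take $k,s$ from Lemma 2.3. Let $\Omega$ be the set of pairs $(G,\Lambda)$ that satisfy (2.3) and $\Lambda(\Sigma(G))\subset D^\circ$. We claim that $\Omega$ is compact. Condition (2.3) means that

$$|y|/k\le\lambda_{\max}(-G(y))\le|y|\quad\text{for all }y\in\mathbb R^k,$$

which defines a compact set of maps $G$. The maps $\Lambda$ are bounded because $\Lambda(\mathbb B)\subset D^\circ$. Finally, let $(G_i,\Lambda_i)\to(G,\Lambda)$ with $(G_i,\Lambda_i)\in\Omega$. If $y\in\Sigma(G)$ and $0\le\lambda<1$, then $\lambda y\in\Sigma(G_i)$ for large $i$. Thus $\Lambda(\lambda y)\in D^\circ$, and letting $\lambda\to1$ proves the claim.

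Lemma 2.3 and definable choice give a definable map $t\mapsto(G_t,\Lambda_t)\in\Omega$ with $\Lambda_t(\Sigma(G_t))=L_t^\circ$. Let $\widehat T\subset\Omega$ be the closure of its image, so that $\dim\widehat T\le\dim T$. The union in (3.1) is compact, lies in $D^\circ$, and contains every $L_t^\circ$. Its convex hull is compact and therefore equals $D^\circ$.

The solution set of the new system is $D^{\circ\circ}=\operatorname{cl}D$. Since $\operatorname{epi}\vartheta_\tau^*=\Lambda_\tau(\Sigma(G_\tau))\times[1,\infty)$, we obtain $K=\{(a,\beta)\mid\beta\ge0,\ a\in\beta D^\circ\}$, which is closed. △

**Corollary 3.2 (multiplier representation).** *Let $C\ne\emptyset$ and $\operatorname{ind}C\le r$. Let $\ell_\xi$, $\xi\in U$, be a definable family of affine functions that are nonnegative on $C$. Then there exist a definable set $D$, an affine map $\pi$ with $\pi(D)=C$, a definable set $\widehat T$ with $\dim\widehat T\le r$, integers $J,s$, definable families of affine functions $f_{j,\xi}$, and definable maps*

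$$\tau_j\colon U\to\widehat T,\qquad A_j\colon U\to S_s,\qquad Z\colon D\times\widehat T\to S_s\qquad(j=1,\dots,J)$$

*such that $A_j\succeq0$, $Z\succeq0$, and*

$$\ell_\xi(\pi(w))=\sum_{j=1}^Jf_{j,\xi}(w),\qquad f_{j,\xi}(w)=\big\langle Z(w,\tau_j(\xi)),A_j(\xi)\big\rangle\quad\text{for all }w\in D,\ \xi\in U.\tag{3.2}$$

**Proof.** Let $D$ be the set of pairs $w=(c,u)$ admissible in (2.1), and let $\pi(w)=c$. Restrict to the affine hull of $D$, choose coordinates with $0\in\operatorname{int}D\subset\mathbb R^l$, and apply Theorem 3.1.

Every affine function nonnegative on $D$ has the form $\lambda(1-\langle a,\cdot\rangle)$ with $\lambda\ge0$ and $a\in D^\circ$. By (3.1), Carathéodory's theorem and definable choice, $\ell_\xi\circ\pi$ is the sum of $J=l+1$ functions

$$f_{j,\xi}(w)=\lambda_j\big(1-\langle\Lambda_{\tau_j}(y_j),w\rangle\big),$$

where $\lambda_j\ge0$, $\tau_j\in\widehat T$ and $y_j\in\Sigma(G_{\tau_j})$ depend definably on $\xi$. Put $A_j:=\lambda_j\operatorname{diag}(I+G_{\tau_j}(y_j),1)$.

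For $w\in D$ and $\tau\in\widehat T$, the affine function $y\mapsto1-\langle\Lambda_\tau(y),w\rangle$ is nonnegative on $\Sigma(G_\tau)$. Choose definably a pair $(Z',\rho)$ representing it as in (2.2), and put $Z(w,\tau):=\operatorname{diag}(Z',\rho)$. △

In (3.2) the multiplier of the $j$th term depends on $\xi$ only through the at most $r$ parameters $\tau_j(\xi)$. All our lower bounds come from this fact.

## 4 Lower Bounds for the Index Dimension

Definable functions need not be analytic, so we first record a substitute for the identity theorem. It is a form of the classical Wronskian argument.

**Lemma 4.1 (finite order of vanishing at generic points).** *Let $a_1,\dots,a_p$ be $C^p$ functions of $(\eta,\zeta)$ on an open set. Then all points $(\eta_0,\zeta_0)$ of a dense open subset have the following property. If a linear combination of the functions $a_i(\cdot,\zeta_0)$ has all derivatives of orders $0,\dots,p$ equal to zero at $\eta_0$, then it vanishes near $\eta_0$.*

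**Proof.** Let $N_i(\eta,\zeta)\subset\mathbb R^p$ be the space of coefficient vectors whose combination has vanishing $\eta$-derivatives of orders $0,\dots,i$ at $(\eta,\zeta)$. The dimensions of $N_0\supset\dots\supset N_p$ are upper semicontinuous, and hence locally constant on a dense open set. Fix a point $(\eta_0,\zeta_0)$ of this set. If $N_p=\{0\}$ there, we are done. Otherwise $N_i=N_{i+1}$ for some $i<p$, at this point and therefore near it.

Fix $\zeta=\zeta_0$. The orthogonal projector $\Pi(\eta)$ onto $N_i$ is $C^1$. Each of its columns $\beta(\eta)$ satisfies $\sum_l\beta_l\,\partial^\alpha a_l=0$ for $|\alpha|\le i+1$. Differentiating the identities with $|\alpha|\le i$ shows that every first partial derivative of $\beta$ lies in $N_i$. Thus $\Pi'=\Pi\Pi'$ for each partial derivative $\Pi'$, and $\Pi'=\Pi'\Pi$ by symmetry. Differentiating $\Pi^2=\Pi$ now gives $\Pi'=0$. So $N_i$ is constant near $\eta_0$, and $N_p(\eta_0,\zeta_0)\subset N_0(\eta,\zeta_0)$ for all nearby $\eta$. △

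**Theorem 4.2 (general lower bound).** *Let $C\ne\emptyset$ have a representation* (2.1), *and let $U\subset\mathbb R^n$ be nonempty, open and definable. Let $\ell_\xi$, $\xi\in U$, be a definable family of affine functions that are nonnegative on $C$. Denote by $\mathcal K$ the set of functions $\xi\mapsto\kappa\,\ell_\xi(c)$ with $c\in C$ and $\kappa>0$.*

**(i)** *If every element of $P_{n,6}$ is a locally uniform limit on $U$ of elements of $\mathcal K$, then $\operatorname{ind}C\ge n-1$.*

**(ii)** *If the same holds for $P_{n,4}$, then $\operatorname{ind}C\ge n-2$.*

**Proof.** Put $\nu=2$ in case (i) and $\nu=3$ in case (ii). Suppose that $\operatorname{ind}C\le n-\nu$. Apply Corollary 3.2, and put $a_j:=A_j^{1/2}$ and $p:=s^2$.

*Step 1: choice of a point.* After shrinking $U$, the maps $\tau_j$ and $a_j$ are $C^p$, and each $\tau_j$ has constant rank at most $n-\nu$. Shrink $U$ again so that, for each $j$, it lies in a $C^p$ chart $(\eta,\zeta)$ in which $\tau_j$ depends only on $\zeta$, with $\eta\in\mathbb R^{d_j}$ and $d_j\ge\nu$. Choose $\xi_0\in U$ at which Lemma 4.1 applies to the entries of $a_j$ for all $j$.

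We obtain $C^p$ maps $\phi_j$ from neighborhoods of $0\in\mathbb R^{d_j}$ into $U$ such that $\phi_j(0)=\xi_0$, the derivative $\phi_j'(0)$ is injective, and $\tau_j\circ\phi_j$ is constant. Let $V_j$ be the span of the entries of $a_j\circ\phi_j$. If the neighborhoods are small enough, every nonzero element of $V_j$ has a nonzero Taylor polynomial of order $p$ at $0$.

Filtering $V_j$ by the order of vanishing gives a basis $v_1,v_2,\dots$ whose lowest homogeneous Taylor terms $h_1,h_2,\dots$ are linearly independent. With $e_l:=\deg h_l$ we have

$$i^{e_l}v_l(\eta/i)\to h_l(\eta)\quad\text{locally uniformly as }i\to\infty.\tag{4.1}$$

*Step 2: test polynomials.* Since $d_j\ge\nu$, a generic linear map $L\colon\mathbb R^n\to\mathbb R^\nu$ makes all $J$ maps $L\phi_j'(0)$ surjective. Fix such an $L$. For each integer $i\ge1$ choose $q_i\in\mathcal K$ with

$$\big|q_i(\xi)-M_\nu\big(iL(\xi-\xi_0)\big)\big|\le1/i$$

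on a fixed compact neighborhood of $\xi_0$. Then $q_i(\xi_0)\to1$, and for every $j$

$$q_i(\phi_j(\eta/i))\to M_\nu(L\phi_j'(0)\eta)\quad\text{locally uniformly.}\tag{4.2}$$

By (3.2), $q_i(\xi)=\sum_j\|R_i(\tau_j(\xi))\,a_j(\xi)\|^2$. Here the norm is the Frobenius norm and $R_i=(\kappa_iZ(w_i,\cdot))^{1/2}$ for suitable $w_i\in D$ and $\kappa_i>0$. The matrix $R_i(\tau_j(\cdot))$ is constant along $\phi_j$. Taking the largest of the $Js^2$ squares at $\xi_0$, we find $j$ and $g_i\in V_j$ such that

$$g_i^2\le q_i\circ\phi_j,\qquad g_i(0)^2\ge q_i(\xi_0)/(Js^2).\tag{4.3}$$

Along a subsequence, $j$ does not depend on $i$.

*Step 3: passage to the limit.* Write $g_i(\eta/i)=\sum_l\beta_{il}\,i^{e_l}v_l(\eta/i)$. By (4.2) and (4.3), the left side is uniformly bounded on $\mathbb B$ for large $i$. By (4.1) and the independence of the $h_l$, the coefficients $\beta_{il}$ are bounded. Hence a subsequence of the functions $g_i(\eta/i)$ converges locally uniformly to a polynomial $g$ with

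$$g(\eta)^2\le M_\nu(L\phi_j'(0)\eta)\ \text{ for all }\eta,\qquad g(0)\ne0.$$

Composing $g$ with a linear right inverse of $L\phi_j'(0)$ contradicts Lemma 2.4. △

**Theorem 4.3 (index dimension of nonnegative polynomials).** *For $n\ge2$ we have*

$$\operatorname{ind}P_{n,2d}=\begin{cases}0&\text{if }2d=2,\\ n-2&\text{if }2d=4,\\ n-1&\text{if }2d\ge6.\end{cases}$$

**Proof.** The lower bounds follow from Theorem 4.2 with $\ell_\xi(p)=p(\xi)$.

For the upper bounds, recall that being a sum of squares of bounded degree is a semi-definite condition on the coefficients. Nonnegative quadratic polynomials are sums of squares. In any degree, $p\ge0$ if and only if $p(\cdot,t)$ is a sum of squares for each $t\in\mathbb R^{n-1}$. By Hilbert's theorem, a quartic $p$ is nonnegative if and only if $p(\cdot,\cdot,t)$ is a sum of squares for each $t\in\mathbb R^{n-2}$. △

Theorem 4.2 also applies to constraints that are affine in the index, such as the robust matrix inequalities with ellipsoidal uncertainty of [2].

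**Corollary 4.4 (robust semi-definite constraints).** *Let $k\ge2$ and $s\ge\binom{k+3}3$. The cone $C$ of affine maps $B\colon\mathbb R^k\to S_s$ with $B(u)\succeq0$ for all $u\in\mathbb B$ has index dimension $k-2$.*

**Proof.** By convexity it suffices to impose $B(u)\succeq0$ on the unit sphere. Fixing $u_3,\dots,u_k$ leaves a circle. Positivity on the circle means nonnegativity of a biquadratic form in $2\times s$ variables, and such a form is then a sum of squares [6]. Hence $\operatorname{ind}C\le k-2$.

For the reverse bound we may take $s=\binom{k+3}3$, by passing to principal submatrices. Index the coordinates of $\mathbb R^s$ by $\alpha\in\mathbb N^k$ with $|\alpha|\le3$, and put $v(u):=(u^\alpha)$. For $\xi\in\mathbb R^{k-1}$ let $u=(u',u_k)$ be the point of the sphere with $\xi=u'/(1+u_k)$, and define

$$\ell_\xi(B):=(1+u_k)^{-6}\langle v(u),B(u)v(u)\rangle.$$

Take $p\in P_{k-1,6}$ and $\delta>0$. Then $(1+u_k)^6p(u'/(1+u_k))+\delta$ is a polynomial of degree at most $6$ that is positive on the sphere. Write it as $\langle v(u),Gv(u)\rangle$ with $G\in S_s$. Define $N(u)\in S_s$, affine in $u$, by

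$$\langle v,N(u)v\rangle:=\sum_{|\alpha|\le2}\Big(v_\alpha^2-2v_\alpha\sum_iu_iv_{\alpha+e_i}+\sum_iv_{\alpha+e_i}^2\Big).$$

On the sphere this equals $\sum_{\alpha,i}(v_{\alpha+e_i}-u_iv_\alpha)^2$, which vanishes only on $\mathbb Rv(u)$. By compactness, $B:=G+\kappa N\in C$ for large $\kappa$. Moreover $\ell_\xi(B)=p(\xi)+\delta(1+u_k)^{-6}$. Theorem 4.2(i) with $n=k-1$ gives the result. △

## 5 Optimality Conditions for DC Programs with Semi-Definite Constraints

Let $O$ be a dense open semialgebraic set on which $\theta$ is analytic, and put $Y:=\nabla\theta(O)$. Then $\dim Y=\operatorname{rank}\theta$, and

$$\theta(v)=\sup_{y\in Y}\{\langle y,v\rangle-\theta^*(y)\}\quad\text{for all }v\in\mathbb R^N.\tag{5.1}$$

Indeed, both sides are finite convex functions that agree on $O$. It follows that $\operatorname{rank}\theta=0$ if and only if $\theta$ is polyhedral.

Along with $\operatorname{Opt}(\bar x)$ we consider the set of valid lower bounds

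$$\operatorname{Low}:=\{(c,\alpha)\mid\langle c,x\rangle-\theta(Ax+b)\ge\alpha\text{ for all }x\in\Xi\}.$$

The upper estimate below is essentially [11, Theorem 8.1] with its redundant indices removed.

**Theorem 5.1 (a criterion with $\operatorname{rank}\theta$ parameters).** *The sets $\operatorname{Low}$ and $\operatorname{Opt}(\bar x)$, $\bar x\in\Xi$, have semialgebraic representations with index set $Y$. Hence their index dimension is at most $\operatorname{rank}\theta$.*

*If $F(x)\succ0$ for some $x$, and $\bar v:=A\bar x+b$, then $\bar x$ is a global minimizer in* (1.1) *if and only if for each $y\in Y$ there is $Z\succeq0$ with*

$$c-A^*y=(\langle Z,F_1\rangle,\dots,\langle Z,F_m\rangle),\qquad\langle Z,F(\bar x)\rangle\le\theta(\bar v)+\theta^*(y)-\langle y,\bar v\rangle.\tag{5.2}$$

**Proof.** By (5.1), $(c,\alpha)\in\operatorname{Low}$ if and only if, for each $y\in Y$, the affine function

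$$x\mapsto\langle c,x\rangle-\langle y,Ax+b\rangle+\theta^*(y)-\alpha$$

is nonnegative on $\Xi$. Writing $\Xi$ in monic form and using (2.2) gives a representation (2.1) with $T=Y$. The set $\operatorname{Opt}(\bar x)$ is the preimage of $\operatorname{Low}$ under $c\mapsto(c,\langle c,\bar x\rangle-\theta(A\bar x+b))$.

Under strict feasibility, the displayed function is nonnegative on $\Xi$ exactly when it equals $\langle Z,F(x)\rangle+\rho$ with $Z\succeq0$ and $\rho\ge0$. Comparing linear parts and values at $\bar x$ yields (5.2). △

To show that no criterion does better, we use a theorem of Helton and Nie [17, Theorem 2]. Suppose that $\{g_1\ge0,\dots,g_l\ge0\}$ is compact and convex with nonempty interior. Suppose also that each polynomial $g_i$ is either a concave quadratic or has, at every point of the set, a Hessian that is negative definite on $\nabla g_i^\perp$. Then the set is a spectrahedral shadow.

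**Lemma 5.2 (local representation of an epigraph).** *Let $\psi$ be semialgebraic and analytic with $\nabla^2\psi\succ0$ on an open ball in $\mathbb R^r$. Then there is a compact spectrahedral shadow $S\subset\operatorname{epi}\psi$ that contains the graph of $\psi$ over a nonempty open set.*

**Proof.** Among the nonzero polynomials $g(\sigma,\beta)$ vanishing on the graph, take one of least degree in $\beta$. Then $\partial_\beta g\ne0$ at some point of the graph, and we may assume $\partial_\beta g>0$ there. Near this point $g=e\cdot(\beta-\psi(\sigma))$ with $e$ analytic and positive. So the Hessian of $g$ is negative definite on $\nabla g^\perp$ at the point, and hence throughout a small closed ball $B_0$ centered there. The theorem just quoted applies to $S:=B_0\cap\{g\ge0\}=B_0\cap\operatorname{epi}\psi$. △

**Theorem 5.3 (the number of parameters cannot be reduced).** *For every convex semialgebraic function $\theta\colon\mathbb R^N\to\mathbb R$ there exist a program* (1.1), *with $F_0=I$ and $\Xi$ compact, and a point $\bar x\in\Xi$ such that*

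$$\operatorname{ind}\operatorname{Opt}(\bar x)=\operatorname{rank}\theta.$$

**Proof.** By Theorem 5.1 it suffices to prove "$\ge$" when $r:=\operatorname{rank}\theta\ge1$. Choose $v_0\in O$ and a linear map $E\colon\mathbb R^r\to\mathbb R^N$ with $E^*\nabla^2\theta(v_0)E\succ2I$. Then

$$\psi(\sigma):=\theta(v_0+E\sigma)-|\sigma|^2$$

satisfies the assumptions of Lemma 5.2 near $0$. Let $S$ be the set given by that lemma. Write $\xi=(\xi',\xi_{r+1})\in\mathbb R^r\times\mathbb R$, and fix a bounded open box $U\subset\mathbb R^{r+1}$ with $(\xi',\psi(\xi'))\in S$ for all $\xi\in U$.

*Step 1: the constraints.* For a linear functional $L$ on the polynomials in $\xi$ of degree at most $10$, put $\sigma(L):=(L(\xi_1),\dots,L(\xi_r))$. Let $R$ be an upper bound for $\sum_{|\alpha|\le5}\xi^{2\alpha}$ on $U$. Let $\Xi_0$ be the set of pairs $(L,\beta)$ such that

$$L(1)=1,\qquad\big(L(\xi^{\alpha+\gamma})\big)_{|\alpha|,|\gamma|\le5}\succeq0,\qquad\sum_{|\alpha|\le5}L(\xi^{2\alpha})\le R,\qquad(\sigma(L),\beta)\in S.$$

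This is a compact spectrahedral shadow. On it consider the DC function

$$f(L,\beta):=\beta+L(|\xi'|^2)-\theta(v_0+E\sigma(L))=\big[\beta-\psi(\sigma(L))\big]+\sum_{i=1}^rL\big((\xi_i-\sigma_i(L))^2\big)\ge0.$$

It vanishes when $L$ is evaluation at a point $\xi\in U$ and $\beta=\psi(\xi')$.

Conversely, suppose that $f(L,\beta)=0$, and write $\sigma=\sigma(L)$. The Cauchy-Schwarz inequality gives $L((\xi_i-\sigma_i)g)=0$ whenever $i\le r$ and $\deg g\le5$. Therefore

$$L(p)=L\big(p(\sigma,\xi_{r+1})\big)\ge0\quad\text{for all }p\in P_{r+1,6},\tag{5.3}$$

because a nonnegative univariate polynomial is a sum of squares.

*Step 2: a set of large index dimension.* Define

$$C:=\{p\mid\deg p\le6,\ f(L,\beta)+L(p)\ge0\text{ for all }(L,\beta)\in\Xi_0\}.$$

Evaluation functionals show that every $p\in C$ is nonnegative on $U$. Take $p\in P_{r+1,6}$ and $\delta>0$. By (5.3), $L(p+\delta)>0$ on a neighborhood in $\Xi_0$ of the zero set of $f$. Outside this neighborhood, $f$ is bounded away from zero and $L(p+\delta)$ is bounded. Hence $\kappa(p+\delta)\in C$ for small $\kappa>0$. By Theorem 4.2(i) with $n=r+1$, every representation of $C$ has an index set of dimension at least $r$.

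*Step 3: reduction to a fixed feasible point.* By Proposition 2.2, $\Xi_1:=\operatorname{conv}(\Xi_0\cup\{0\})$ is a compact spectrahedral shadow. Consider the linear functions

$$c_p(L,\beta):=\beta+L(|\xi'|^2)+L(p)-\theta(v_0)L(1).$$

The concave function $c_p(L,\beta)-\theta(v_0+E\sigma(L))$ equals $-\theta(v_0)$ at the origin and equals $f+L(p)-\theta(v_0)$ on $\Xi_0$. So the origin minimizes it over $\Xi_1$ if and only if $p\in C$.

By Lemma 2.3, $\Xi_1=\Lambda(\Xi)$ for an affine map $\Lambda$ and a compact spectrahedron $\Xi=\Sigma(G)$. Take $\bar x\in\Xi$ with $\Lambda(\bar x)=0$. Let $Ax+b:=v_0+E\sigma(L)$, where $(L,\beta)=\Lambda(x)$. Then $p\in C$ if and only if the linear part of $c_p\circ\Lambda$ belongs to $\operatorname{Opt}(\bar x)$. Thus $C$ is an affine preimage of $\operatorname{Opt}(\bar x)$, and $\operatorname{ind}\operatorname{Opt}(\bar x)\ge r$. △

**Corollary 5.4 (finite criteria characterize polyhedrality).** *A convex semialgebraic function $\theta\colon\mathbb R^N\to\mathbb R$ is polyhedral if and only if $\operatorname{Opt}(\bar x)$ is a spectrahedral shadow for all programs* (1.1) *with this $\theta$ and all $\bar x\in\Xi$.*

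**Proof.** Combine Theorems 5.1 and 5.3 with the observation following (5.1). △

**Example 5.5 (one concave square).** Let $\theta(v)=v^2$, as in [11, Example 8.3]. For a bivariate polynomial $p$ of degree at most $6$, consider the program

$$\text{minimize }\ L(\xi_1^2+p)-L(\xi_1)^2\ \text{ subject to }\ L(1)\le1,\quad\mathcal M(L)\succeq0,\quad\operatorname{Tr}\mathcal M(L)\le21\,L(1),$$

where $\mathcal M(L)=(L(\xi^{\alpha+\gamma}))_{|\alpha|,|\gamma|\le5}$ has order $21$. The proof of Theorem 5.3 applies with $\psi=0$, $\beta=0$ and $U=(-1,1)^2$. Hence the set of $p$ for which $L=0$ is globally optimal has index dimension exactly one. It is described by a one-parameter family of semi-definite tests, and by no finite family.

## 6 Quadratic DC Programs on the Orthant

For a polyhedral "minus" function, local optimality is characterized by first-order multiplier conditions [11, Theorem 7.2]. We now show how far the quadratic case is from any finite criterion, even under polyhedral constraints. The origin is a local minimizer of a quadratic form on $\mathbb R^n_+$ exactly when the form belongs to the copositive cone $\mathrm{COP}_n$. In this section *all representations are semialgebraic*.

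We replace rescaling at a generic point by a degeneration at the boundary of the orthant. The test form is built from the copositive *Horn form*

$$h(y):=(y_1+\dots+y_5)^2-4(y_1y_2+y_2y_3+y_3y_4+y_4y_5+y_5y_1).$$

This form is not a sum of squares of signomials; see [4, Example 3.4]. Let $n=5m$, split $\{1,\dots,n\}$ into classes $I_1,\dots,I_5$ of size $m$, and put

$$Q(z):=h(y_1(z),\dots,y_5(z)),\qquad y_k(z):=\sum_{i\in I_k}z_i.$$

The first lemma strengthens the extremality of $h$ among copositive forms [16].

**Lemma 6.1 (extremality among signomials).** *If a signomial $q$ satisfies $0\le q\le Q$ on the open orthant, then $q$ is a constant multiple of $Q$.*

**Proof.** By (2.4), all exponents $\alpha$ of $q$ satisfy $\alpha\ge0$ and $|\alpha|=2$.

Let first $m=1$, so that $Q=h$, and read indices modulo $5$. Grouping terms by the fractional parts of their exponents, write $q=\sum_\varphi z^\varphi P_\varphi(z)$. Here $\varphi\in[0,1)^5$, $|\varphi|\in\{0,1,2\}$, and $P_\varphi$ is a form of degree $2-|\varphi|$. We claim that

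$$\varphi_4+\varphi_5<1\quad\Longrightarrow\quad P_\varphi(z_1,z_1+z_3,z_3,0,0)\equiv0.\tag{6.1}$$

Since $h(z_1,z_2,z_3,0,0)=(z_1-z_2+z_3)^2$, we have $q(s,1,1-s,ta,tb)=O(t)$ as $t\downarrow0$, for all $s\in(0,1)$ and $a,b>0$. So if $\beta+\gamma<1$, the coefficient of $z_4^\beta z_5^\gamma$ in $q$ vanishes at $(s,1,1-s)$. That is,

$$\sum_{\varphi_4=\beta,\ \varphi_5=\gamma}s^{\varphi_1}(1-s)^{\varphi_3}P_\varphi(s,1,1-s,0,0)=0.$$

The pairs $(\varphi_1,\varphi_3)$ in this sum are distinct, since $|\varphi|$ is an integer. The functions $s^{\varphi_1}(1-s)^{\varphi_3}$ therefore have distinct monodromy about $0$ and $1$, and so are linearly independent over the polynomials. This proves (6.1), and its cyclic shifts hold by symmetry.

If $|\varphi|=2$, the five sums $\varphi_i+\varphi_{i+1}$ add up to $4$. One of them is less than $1$, and so the constant $P_\varphi$ is zero.

If $|\varphi|=1$, write $P_\varphi=\sum\lambda_iz_i$. Each inequality $\varphi_i+\varphi_{i+1}<1$ gives $\lambda_{i+2}=-\lambda_{i+3}$ and $\lambda_{i+3}=-\lambda_{i+4}$. At most one of these five inequalities fails, so $\lambda_i=-\lambda_{i+1}$ for all $i$. As $5$ is odd, $P_\varphi=0$.

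Thus $q$ is a quadratic form. Its restriction to three consecutive variables lies between $0$ and $(z_i-z_{i+1}+z_{i+2})^2$ on the octant, and so is a multiple of this square. The five multiples agree, since consecutive triples overlap. Every quadratic monomial involves only the variables of one such triple. Hence $q$ is a multiple of $h$.

For general $m$, fix $z>0$, and let $\lambda\cdot z$ be obtained by multiplying the variables of class $I_k$ by $\lambda_k>0$. The case $m=1$ gives $q(\lambda\cdot z)=\kappa(z)Q(\lambda\cdot z)$ for all $\lambda$. The coefficient of $\lambda_k^2$ on the left involves only the variables of $I_k$, because all exponents are nonnegative. On the right it is $\kappa(z)y_k(z)^2$. So $\kappa$ depends only on the variables of $I_1$ and also only on those of $I_2$. It is therefore constant. △

**Lemma 6.2 (no sums of squares on large subtori).** *Let $W\subset\mathbb R^n$ be a rational subspace that contains $(1,\dots,1)$ and has codimension $\rho<m/2$. Then there are no signomials $g_l$, finite in number, with $Q(e^u)=\sum_lg_l(e^u)^2$ for all $u\in W$.*

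**Proof.** Write $W=\{u\mid\sum u_i\mu_i=0\}$ with vectors $\mu_i\in\mathbb Q^\rho$ spanning $\mathbb R^\rho$. Since $\sum\mu_i=0$, these vectors span positively. By Steinitz's theorem (see [9]), a subfamily $\{\mu_i\mid i\in B\}$ with $|B|\le2\rho<m$ already spans $\mathbb R^\rho$ positively. Choose $i_k\in I_k\setminus B$ for $k=1,\dots,5$.

By the choice of $B$, there is $\omega\in W$ with $\omega_{i_1}=\dots=\omega_{i_5}=0$ and all other coordinates positive. There is also a rational linear map $X\colon\mathbb R^5\to W$ with $(X\eta)_{i_k}=\eta_k$. Then $Q(e^{X\eta-t\omega})\to h(e^\eta)$ as $t\to\infty$.

Suppose that the $g_l$ exist. Each $g_l(e^{X\eta-t\omega})$ is a finite combination of real exponentials in $t$ whose coefficients are signomials in $e^\eta$. It is bounded as $t\to\infty$, and so tends to its constant term. This writes $h$ as a sum of squares of signomials, a contradiction. △

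Order $\Gamma:=\mathbb Q^{n-1}$ lexicographically, and let $e_1,\dots,e_{n-1}$ be its standard basis. Let $H:=\mathbb R((\Gamma))$ be the field of *Hahn series* $\sum c_\gamma\epsilon^\gamma$ with well-ordered support. Its valuation $v$ is the least exponent, and its order is given by the sign of the leading coefficient. The field $H$ is real closed, and so is $\mathbb R((\Gamma_0))$ for each subspace $\Gamma_0\subset\Gamma$; see [4, Section 2]. Each coefficient of a product in $H$ is a finite sum.

Let $\mathcal E$ be the relative algebraic closure of $\mathbb R(\epsilon^{e_1},\dots,\epsilon^{e_{n-1}})$ in $H$. It is real closed and has transcendence degree $n-1$ over $\mathbb R$.

**Lemma 6.3 (straightening a subfield).** *Let $\mathbb R\subset\mathcal F\subset\mathcal E$ be a field of transcendence degree at most $r$ over $\mathbb R$. Then there are a subspace $\Gamma_0\subset\Gamma$ with $\dim\Gamma_0\le r$ and an $\mathbb R$-embedding of ordered fields $\iota\colon\mathcal E\to H$ such that $v\circ\iota=v$ and $\iota(\mathcal F)\subset\mathbb R((\Gamma_0))$.*

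**Proof.** Let $\Gamma_0$ be the rational span of $v(\mathcal F\setminus\{0\})$. Choose positive $\sigma_1,\dots,\sigma_{n-1}\in\mathcal E$ whose values form a basis of $\Gamma$, such that the first $\rho$ of them lie in $\mathcal F$ and their values form a basis of $\Gamma_0$.

Distinct monomials in the $\sigma_i$ have distinct values. Hence the $\sigma_i$ form a transcendence basis of $\mathcal E$, and $\rho\le r$. Distinct monomials in $\sigma_{\rho+1},\dots,\sigma_{n-1}$ have values in distinct cosets of $\Gamma_0$, so these elements are algebraically independent over $\mathcal F$. Therefore $\mathcal F$ has transcendence degree $\rho$ and is algebraic over $\mathbb R(\sigma_1,\dots,\sigma_\rho)$.

The sign of a polynomial in the $\sigma_i$ is that of its term of least value. So $\sigma_i\mapsto\epsilon^{v(\sigma_i)}$ defines an order embedding of $\mathbb R(\sigma_1,\dots,\sigma_{n-1})$ into $H$. It extends to an embedding $\iota$ of the real closure $\mathcal E$.

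For $a\ne0$, some positive power of $|a|$, divided by a suitable Laurent monomial in the $\sigma_i$, lies between two positive reals. This property is preserved by $\iota$, so $v(\iota a)=v(a)$. Finally, $\iota(\mathcal F)$ is algebraic over the real closed field $\mathbb R((\Gamma_0))$ and lies in $H$, so it is contained in $\mathbb R((\Gamma_0))$. △

**Theorem 6.4 (index dimension of the copositive cone).** *For $n\ge5$ and semialgebraic representations,*

$$\tfrac12\lfloor n/5\rfloor\le\operatorname{ind}\mathrm{COP}_n\le n-4.$$

**Proof.** A form $c$ is copositive if and only if $c(z_1,z_2,z_3,z_4t)$ is copositive in $(z_1,\dots,z_4)$ for each $t$ in the standard simplex of $\mathbb R^{n-3}$. A copositive matrix of order $4$ is the sum of a positive semi-definite and an entrywise nonnegative matrix [10]. This gives the upper bound.

For the lower bound we pass to a principal submatrix and assume $n=5m$. Let $r:=\operatorname{ind}\mathrm{COP}_n$. Apply Corollary 3.2 with $U:=\{\xi>0\mid\xi_n=1\}$ and $\ell_\xi(c):=c(\xi)$. By the Tarski principle, its conclusions hold over $\mathcal E$ and over $H$. Also, the semialgebraic maps involved commute with $\mathbb R$-embeddings of real closed fields.

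*Step 1: choice of one term.* Put $\xi^0:=(\epsilon^{e_1},\dots,\epsilon^{e_{n-1}},1)$. The form $z\mapsto Q(z_1/\xi^0_1,\dots,z_n/\xi^0_n)$ is copositive over $\mathcal E$, so it equals $\pi(w^0)$ for some $w^0\in D(\mathcal E)$. By (3.2), the numbers $f_{j,\xi^0}(w^0)$ add up to $Q(1,\dots,1)=5m^2$. Fix $j$ for which the term is at least $5m^2/J$.

Since $\dim\widehat T\le r$, the coordinates of $\tau_j(\xi^0)$ generate a field of transcendence degree at most $r$ over $\mathbb R$. Apply Lemma 6.3 to this field, and put $\xi:=\iota(\xi^0)$ and $w:=\iota(w^0)$. Then:

- $v(\xi_i)=e_i$ for $i<n$, and $\xi_n=1$;
- $\pi(w)$ is the form $Q(z_1/\xi_1,\dots,z_n/\xi_n)$, and $f_{j,\xi}(w)\ge5m^2/J$;
- the coordinates of $\tau_j(\xi)$ lie in $\mathbb R((\Gamma_0))$, where $\dim\Gamma_0\le r$.

*Step 2: this term reproduces $Q$.* For $u\in\mathbb R^n$ and $\gamma\in\Gamma$ put $[u,\gamma]:=\sum_{i<n}\gamma_i(u_i-u_n)$. The formula

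$$\chi_u\Big(\sum c_\gamma\epsilon^\gamma\Big):=\sum c_\gamma e^{[u,\gamma]}\epsilon^\gamma$$

defines an $\mathbb R$-automorphism of the ordered field $H$. Let $\Phi(u):=f_{j,\chi_u(\xi)}(w)$. By (3.2),

$$0\le\Phi(u)\le Q\big(\chi_u(\xi_1)/\xi_1,\dots,\chi_u(\xi_n)/\xi_n\big)=e^{-2u_n}Q(e^u)+\text{an infinitesimal}.\tag{6.2}$$

In particular $v(\Phi(u))\ge0$ for all $u$, and $v(\Phi(0))=0$.

The coefficients of the affine function $f_{j,\chi_u(\xi)}$ are the images under $\chi_u$ of those of $f_{j,\xi}$. Thus $\Phi(u)$ is a finite sum of products $\chi_u(a)\,a'$ with $a,a'\in H$ independent of $u$. Each Hahn coefficient of such a product is a signomial in $e^u$.

Write the coefficient of $\epsilon^0$ in $\Phi(u)$ as $e^{-2u_n}q(e^u)$, with $q$ a signomial. Then (6.2) gives $0\le q\le Q$, and $q(1,\dots,1)>0$. By Lemma 6.1, $q=\kappa Q$ with $\kappa>0$.

*Step 3: this term is a sum of squares on a subtorus.* Let

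$$W:=\{u\in\mathbb R^n\mid[u,\gamma]=0\text{ for all }\gamma\in\Gamma_0\}.$$

This rational subspace contains $(1,\dots,1)$ and has codimension at most $r$. For $u\in W$, the automorphism $\chi_u$ fixes $\tau_j(\xi)$. Let $R$ and $a$ be symmetric square roots over $H$ of $Z(w,\tau_j(\xi))$ and $A_j(\xi)$. Then (3.2) gives

$$\Phi(u)=\|R\,\chi_u(a)\|^2\quad\text{for all }u\in W.$$

The entries of $R\chi_u(a)$ have supports in a well-ordered set independent of $u$, and their coefficients are signomials in $e^u$. Let $\gamma_0$ be the least exponent at which some entry has a coefficient that is not identically zero on $W$. Let $g_l(e^u)$ be the coefficients of the entries at $\gamma_0$.

For $u\in W$, the series $\Phi(u)$ has no terms below $2\gamma_0$, and its coefficient at $2\gamma_0$ is $\sum_lg_l(e^u)^2$. This coefficient is nonzero for some $u\in W$, so $\gamma_0\ge0$. Since $v(\Phi(0))=0$, also $\gamma_0\le0$. Hence

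$$\kappa\,Q(e^u)=\sum_l\big(e^{u_n}g_l(e^u)\big)^2\quad\text{for all }u\in W.$$

Lemma 6.2 now gives $r\ge m/2$. △

We conclude with a consequence for modeling. A nonconvex problem is often reformulated so that its concave part has small rank. The next result limits such reformulations, however large the semi-definite part may be.

**Corollary 6.5 (rank of exact DC reformulations).** *Fix the data $\theta,A,b,F$ in* (1.1), *and let the cost vector $c(p)$ depend affinely on a polynomial $p$ in $n$ variables.*

**(i)** *Suppose that the optimal value of* (1.1) *equals the minimum of $p$ on the standard simplex for all quadratic forms $p$ with coefficients in $[-1,1]$. Then $\operatorname{rank}\theta\ge\frac12\lfloor n/5\rfloor$.*

**(ii)** *Suppose that it equals the minimum of $p$ on $[-1,1]^n$ for all $p$ of degree at most $6$ with coefficients in $[-1,1]$. Then $\operatorname{rank}\theta\ge n-1$.*

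**Proof.** Let $C$ be the set of admissible $p$ with nonnegative minimum. It is the intersection of a cube with an affine preimage of $\operatorname{Low}$. By Theorem 5.1 and Proposition 2.2, both $C$ and $\operatorname{cone}C$ have index dimension at most $\operatorname{rank}\theta$. In case (i), $\operatorname{cone}C=\mathrm{COP}_n$, and Theorem 6.4 applies when $n\ge5$; for $n<5$ there is nothing to prove. In case (ii), Theorem 4.2(i) applies with $U=(-1,1)^n$. △

The order in (i) is optimal. Adding and subtracting $n|z|^2$, and representing the resulting convex quadratic part by a matrix variable $X\succeq zz^{\mathsf T}$, gives an exact reformulation of rank $n$.

## References

[1] Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)

[2] Ben-Tal, A., Nemirovski, A.: Robust convex optimization. Math. Oper. Res. **23**, 769–805 (1998)

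[3] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

[4] Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022)

[5] Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)

[6] Calderón, A.P.: A note on biquadratic forms. Linear Algebra Appl. **7**, 175–177 (1973)

[7] Choi, M.-D., Lam, T.-Y.: Extremal positive semidefinite forms. Math. Ann. **231**, 1–18 (1977)

[8] Correa, R., López, M.A., Pérez-Aros, P.: Optimality conditions in DC constrained mathematical programming problems. arXiv:2207.14059 (2022)

[9] Davis, C.: Theory of positive linear dependence. Amer. J. Math. **76**, 733–746 (1954)

[10] Diananda, P.H.: On non-negative forms in real variables some or all of which are non-negative. Proc. Cambridge Philos. Soc. **58**, 17–25 (1962)

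[11] Dinh, N., Mordukhovich, B.S., Nghia, T.T.A.: Qualification and optimality conditions for DC programs with infinite constraints. Acta Math. Vietnam. **34** (2009)

[12] Dolgopolik, M.V.: New global optimality conditions for nonsmooth DC optimization problems. arXiv:1808.03590 (2018)

[13] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

[14] Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension 3×2. Commun. Math. Phys. **386**, 1319–1335 (2021)

[15] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)

[16] Hall, M., Newman, M.: Copositive and completely positive quadratic forms. Proc. Cambridge Philos. Soc. **59**, 329–339 (1963)

[17] Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. **122**, 21–64 (2010)

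[18] Hiriart-Urruty, J.-B.: From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality. In: Nonsmooth Optimization and Related Topics, 219–239. Plenum Press, New York (1989)

[19] Huong, V.T., Huyen, D.T.K., Yen, N.D.: Generalized polyhedral DC optimization problems. arXiv:2411.19272 (2024)

[20] Nishijima, M.: Copositive and completely positive cones over symmetric cones of rank at least 5. arXiv:2602.23725 (2026)

[21] Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047 (2020)

[22] Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
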